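# Characterizing Lipschitz Trees and the Cost of Continuity in Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which regression trees are Lipschitz in their training responses, and how much accuracy this property costs. The condition was proposed by Mentch and Hooker as a mild assumption in their asymptotic theory for random forests. We show that a tree satisfies it at all of its training points exactly when its fitted values are an isotonic regression, for an ordering chosen without the responses. We then derive sharp minimax rates for ensembles when the regression function depends on an unknown $s$ of the $d$ features. Unrestricted trees attain the $s$-dimensional rate. Imposing the condition at one prediction point raises the effective dimension there to $\min(2s,d)$. Imposing it at every point raises the effective dimension for integrated error to $d$, even when $s=1$. The lower bounds hold for every splitting rule, leaf size, subsample size and number of trees, without honesty. The cost disappears if the condition is required only after averaging over a tree's own randomization.

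## 1 Introduction

This paper studies trees whose predictions change continuously when a training response is changed. Mentch and Hooker (2016) introduced formal inference for subsampled ensembles by treating them as U-statistics. To verify the tail condition in their central limit theorem, their Proposition 1 assumes that the base learner is Lipschitz in each response, which they regard as a natural property of learning methods. CART does not have this property, since its predictions can jump when two candidate splits tie. One might hope that a more careful building method would remove the jumps and keep the ability to ignore irrelevant features. We show that no such method exists, and we find the exact loss in the rate of convergence.

We work with $n$ independent observations from

$$Y=F(X)+\epsilon,\qquad X\sim\mathrm{Uniform}(\mathcal X),\quad \mathcal X=[0,1]^d,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$

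where $\epsilon$ is independent of $X$. For $1\le s\le d$ and $0<\beta\le1$, let $\mathcal F_s$ consist of the functions for which some set $S$ of $s$ features satisfies

$$|F(x)-F(x')|\le\max_{j\in S}|x_j-x'_j|^\beta\qquad\text{for all }x,x'\in\mathcal X.$$

The parameters $d,s,\beta$ and $\sigma>0$ are fixed, and the constants $c,C$ depend only on them. The minimax squared error over $\mathcal F_s$ has order $n^{-2\beta/(2\beta+s)}$, both at a point and after integration; the lower bounds are those of Stone (1980, 1982). We prove that the best worst-case error of a tree ensemble has order $n^{-2\beta/(2\beta+D)}$, with $D$ as follows.

| Lipschitz condition imposed on | Squared error | $D$ |
|---|---|---|
| Nothing | at $x^*$, or integrated | $s$ |
| Each tree, at one point $x^*$ | at $x^*$ | $\min(2s,d)$ |
| Each tree, at every point | integrated | $d$ |
| The tree averaged over its randomization | at $x^*$, or integrated | $s$ |

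With $\beta=1$ and one relevant feature among ten, the first three rates are $n^{-2/3}$, $n^{-1/2}$ and $n^{-1/6}$.

It is useful to compare this question with the theory of algorithmic stability, which limits how far an output moves when an observation is replaced or removed. Xu, Caramanis and Mannor (2012) show that sparsity conflicts with uniform stability, and Chakraborty, Luo and Barber (2026) obtain minimax rates as a function of the permitted movement. Our lower bounds place no limit on the Lipschitz constant and use continuity alone. Continuity is harmless for general estimators, since a linear estimator attains the $s$-dimensional rate in our model. The loss comes from combining it with averaging over leaves.

The instability of trees motivated bagging (Breiman, 1996), whose smoothing effect was analyzed by Bühlmann and Yu (2002). Tibshirani (2015) and Mikkelsen and Hansen (2018) compute the degrees of freedom contributed by the jumps of selection procedures. Dombry and Duchamps (2024) construct softmax trees whose average over the randomization is locally Lipschitz in the responses. Among lower bounds, the closest to ours are those of Lin and Jeon (2006), for forests whose splits ignore the responses, and of Tan, Agarwal and Yu (2022), who prove a bound of order $n^{-2/(2+s)}$ for single honest trees in sparse additive models. Both separate the choice of the leaves from the responses averaged in them. Our bounds allow the same responses to do both jobs, apply to entire ensembles, and show when the irrelevant features must enter the exponent.

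Section 2 characterizes Lipschitz trees, and Section 3 gives the rates and the algorithms that attain them. Section 4 contains three examples and Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 Lipschitz Trees as Isotonic Regressions

We first consider a single prediction point and then all training points together.

### 2.1 A Single Prediction

A *tree-building method* is a measurable rule that takes $k$ observations and a randomization parameter $\omega$ and divides $\mathcal X$ into boxes by recursive axis-parallel splits. Each box, or leaf, must contain at least one of the $k$ feature vectors. The splits may depend on the data in any way.

Fix the features $X_1,\dots,X_k$ and $\omega$, and write $y\in\mathbb R^k$ for the responses. If $A(x;y)$ indexes the observations in the leaf containing $x$, the prediction is

$$T(x;y)=\bar y_{A(x;y)}=\sum_{i=1}^kW_i(x;y)\,y_i,\qquad W_i(x;y)=\frac{\mathbf 1\{i\in A(x;y)\}}{|A(x;y)|},$$

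where $\bar y_A$ is the average of $y$ over $A$. Gaussian errors make every response value possible, so we state the assumption of Mentch and Hooker as follows.

**Condition L at $x$.** *There is a constant $c_0$ such that, for all features and all $\omega$, changing one coordinate of $y\in\mathbb R^k$ by $t$ changes $T(x;y)$ by at most $c_0|t|$.*

Call $y$ *generic* if its averages over distinct nonempty subsets are all different. This excludes only finitely many hyperplanes.

**Proposition 1.** *For fixed features, $\omega$ and $x$, the following are equivalent.*

*(i) $T(x;y)$ is continuous in $y$.*

*(ii) $T(x;y)$ satisfies the inequality in Condition L for some $c_0$.*

*(iii) $T(x;y)=\max_a\min_b\bar y_{A_{ab}}$ for a finite array of sets $A_{ab}$ that does not depend on $y$, each of which is a possible value of $A(x;\cdot)$.*

*When these hold, $T(x;y)$ is nondecreasing in each response, its gradient at generic $y$ is $W(x;y)$, and*

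$$|T(x;y)-T(x;y')|\le\|y-y'\|_\infty. \tag{1}$$

Thus Condition L holds with $c_0=1$ whenever it holds at all. Part (iii) applies the max–min representation of piecewise linear functions (Ovchinnikov, 2002).

### 2.2 Fitted Values

Let $\Pi(y)=(T(X_1;y),\dots,T(X_k;y))$. A *preorder* $\preceq$ on $\{1,\dots,k\}$ is a reflexive and transitive relation. The associated *isotonic regression* is the Euclidean projection onto

$$K_\preceq=\{v\in\mathbb R^k:\ v_i\le v_j\text{ whenever }i\preceq j\}.$$

**Theorem 1.** *Fix the features and $\omega$. The map $\Pi$ is continuous if and only if it is the isotonic regression for some preorder that does not depend on $y$.*

The proof does not use the shape of the leaves, so the theorem covers every method that groups observations and averages within groups. Zarantonello (1971) characterized projections onto convex sets, and Dykstra (1970) characterized isotonic regression by a list of operator properties that includes idempotence and distance reduction. Here such properties are consequences of continuity alone.

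A least squares splitting criterion does not distinguish $y$ from $-y$. For methods with this symmetry, Theorem 1 leaves no adaptivity in the fitted values.

**Corollary 1.** *If $\Pi$ is continuous and $\Pi(-y)=-\Pi(y)$ for almost every $y$, then $\Pi$ averages over one fixed partition of the observations.*

## 3 Rates of Convergence

An *ensemble* is an average

$$\hat F(x)=\frac1m\sum_{b=1}^mT_b(x)$$

of $m\ge1$ trees, each built on $k\le n$ distinct observations. The subsamples and randomization parameters are independent of the data and otherwise arbitrary. The building method may depend on $n,s,\beta,\sigma$ and the prediction point of interest. This includes the subbagging and subsampled random forest procedures of Mentch and Hooker.

Our upper bounds use one tree on the whole sample. By convexity, an ensemble of such trees built on subsamples satisfies the same bounds with $k$ in place of $n$.

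The constructions share some notation. Given $r\in\{s,\dots,d\}$, divide each axis into $N=\lceil n^{1/(2\beta+r)}\rceil$ equal intervals. For $U\subseteq\{1,\dots,d\}$, making these cuts along the axes in $U$ produces $N^{|U|}$ boxes, called *$U$-cells*. Let $\bar Y_U(x)$ be the average response in the $U$-cell containing $x$.

Let $\mathcal E_r$ be the event that every $U$-cell with $|U|\le r$ contains at least $nN^{-|U|}/2$ observations. On this event each such $\bar Y_U$ is a tree. When $\mathcal E_r$ fails, all our algorithms return the tree with one leaf. This decision uses only the features.

### 3.1 Continuity at One Point

**Theorem 2.** *Let $x^*\in\mathcal X$, $r=\min(2s,d)$ and $a_n=(2^{-r}\sigma^2/n)^{\beta/(2\beta+r)}$.*

*(i) Every estimator $\hat F(x^*)$ that is nondecreasing in each response satisfies*

$$\sup_{F\in\mathcal F_s}P\big(|\hat F(x^*)-F(x^*)|\ge a_n/2\big)\ge\frac14.$$

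*In particular, every ensemble whose trees satisfy Condition L at $x^*$ has worst-case mean squared error at least $a_n^2/16$ there.*

*(ii) The tree in Algorithm 1 satisfies Condition L at $x^*$, and*

$$\sup_{F\in\mathcal F_s}\mathbb E\big(T(x^*)-F(x^*)\big)^2\le Cn^{-2\beta/(2\beta+r)}.$$

**Algorithm 1: Max–Min Tree**

1. Form the grid with $r=\min(2s,d)$.
2. Compute $\max_{|S|=s}\min_{|S'|=s}\bar Y_{S\cup S'}(x^*)$.
3. Return the tree $\bar Y_{S\cup S'}$ for a pair attaining this value.

To see why the dimension doubles, compare a function with a peak at $x^*$ in one set of $s$ features and a function with a valley at $x^*$ in another. The two are easy to tell apart. However, the first lies below the second except where the peak and the valley cross. A monotone estimator must rely on that small region to give the first function the larger prediction.

Part (i) also restricts inference for $F(x^*)$. An interval centered at such an ensemble, with 95% coverage throughout $\mathcal F_s$, must have length at least $a_n$ with probability at least $0.2$ for some $F\in\mathcal F_s$.

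### 3.2 Continuity at Every Point

Algorithm 1 generally jumps at points other than $x^*$. Our main result shows that these jumps cannot be removed without losing all benefit from sparsity in the rate.

**Theorem 3.** *There are $c>0$ and $n_0$, depending only on $d,\beta,\sigma$, such that for $n\ge n_0$ every ensemble whose trees satisfy Condition L at every $x\in\mathcal X$ has*

$$\sup_{F\in\mathcal F_1}\mathbb E\int_{\mathcal X}\big(\hat F(x)-F(x)\big)^2dx\ \ge\ c\,n^{-2\beta/(2\beta+d)}.$$

*The tree $\bar Y_{\{1,\dots,d\}}$ with $r=d$ satisfies Condition L everywhere and attains this order of error uniformly over $\mathcal F_d$.*

Since $\mathcal F_1\subseteq\mathcal F_s\subseteq\mathcal F_d$, this gives the rate for every $s$. The lower bound uses only $4d+1$ regression functions.

The proof rests on conservation of influence. The fitted values of a tree sum to the sum of its responses, and we show that an approximate version of this identity holds away from the training points. Together with monotonicity, it implies that a tree which resolves stripes along one feature continues to do so when stripes along other features are added. An ensemble that is accurate for each feature separately therefore has leaves that are narrow in all $d$ directions under a small combined signal. Such leaves force a large variance, and (1) transfers this error to $F=0$.

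### 3.3 Random Kernels

For random forests, Mentch and Hooker need their tail condition only for the averaged kernel $\mathbb E_\omega T$. Requiring this average to be Lipschitz costs nothing in the rate.

Let $\|f\|$ denote either $|f(x^*)|$ or the $L^2(\mathcal X)$ norm, according to the loss of interest. Algorithm 2 uses a truncated Hoeffding (1948) decomposition as a pilot estimate, and chooses a tree with inverse-distance probabilities in the manner of Shepard (1968).

**Algorithm 2: Randomized Tree**

1. Form the grid with $r=s$ and compute
$$g=\sum_{|V|\le s}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}\,\bar Y_U.$$
2. For each $S$ of size $s$, put $u_S=(\|\bar Y_S-g\|^2+1/n)^{1/2}$.
3. Use $\omega$ to select $S$ with probability $\pi_S\propto u_S^{-2}$, and return $\bar Y_S$.

**Theorem 4.** *For either loss, Algorithm 2 satisfies*

$$\sup_{F\in\mathcal F_s}\mathbb E\|T-F\|^2\le Cn^{-2\beta/(2\beta+s)}.$$

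*Moreover, $\mathbb E_\omega T(x;y)$ is Lipschitz in each response with a constant independent of $n$ and the features. This holds at $x^*$ for the pointwise loss, and at every $x$ for the integrated loss.*

Smoothing a tree by randomizing its choices is the idea behind the softmax trees of Dombry and Duchamps (2024). Theorem 4 combines a global Lipschitz constant with the optimal rate. It does not conflict with Theorem 2, because the averaged kernel need not be monotone.

## 4 Illustrations

**A CART stump.** Take three ordered points on a line with responses $(-1,t,1)$. For small $t<0$ the best split isolates the third point, and for small $t>0$ it isolates the first. As $t$ increases through zero, the prediction at the first point falls from $-1/2$ to $-1$. Both continuity and monotonicity fail.

**A pooling tree.** Cut $\mathcal X$ along one feature into slabs containing one observation each. Fit a nondecreasing isotonic regression, and merge adjacent slabs with equal fitted values. The result satisfies Condition L everywhere, although the number and positions of its splits depend on the responses.

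**An empty cell.** Divide the square into three columns and two rows, and suppose that only the bottom middle cell contains no observations. Attach that cell to whichever of its three neighbors has the median average response. Each outcome is a tree, and every prediction is continuous. The fitted values are linear in $y$, but the prediction in the empty cell is not. Theorem 1 therefore does not determine predictions at new points, which is why Theorem 3 needs a separate argument.

## 5 Discussion

Continuity in the responses is a strong restriction on a tree. At one point it doubles the number of features that must be localized, up to $d$, and at all points it rules out adaptation to sparsity. These conclusions concern the Lipschitz assumption and do not say that asymptotic normality fails. Wager and Athey (2018) and Peng, Coleman and Mentch (2022) obtain normality under other hypotheses. Theorem 4 suggests that assumptions of Lipschitz type are best placed on the averaged kernel.

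The results have some limits. Theorem 3 is asymptotic in $n$ for fixed $d$, and we have not optimized its constants. It assumes exact continuity and does not say how large the jumps of an accurate tree must be. We have also not determined the best error at one prescribed point for trees that are continuous everywhere. Our bounds place its effective dimension between $\min(2s,d)$ and $d$.

## Appendix A

### Proofs for Section 2

**Proof of Proposition 1.** Maxima and minima preserve Lipschitz constants, so (iii) implies (ii). Changing one coordinate at a time shows that (ii) implies (i).

Assume (i). The generic vectors form finitely many open convex cones, which we call chambers. On a chamber, the continuous function $T(x;\cdot)$ always equals one of finitely many averages that never coincide. Hence $A(x;y)$ is constant there and the gradient is $W(x;y)$.

A segment with generic endpoints has only finitely many nongeneric points, so

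$$T(x;y)-T(x;y')=\sum_i(y_i-y_i')\int_0^1W_i\big(x;y'+t(y-y')\big)\,dt. \tag{2}$$

The integrals are nonnegative and sum to one. This proves monotonicity and (1) for generic pairs. Any pair becomes generic after an arbitrarily small common translation, so both properties extend by continuity.

Finally, Ovchinnikov (2002) proves that a continuous function on $\mathbb R^k$ with finitely many linear pieces is a maximum of minima of those pieces. This gives (iii). ∎

**Proof of Theorem 1.** Projection onto a closed convex set is continuous, which gives one direction.

Suppose that $\Pi$ is continuous. On each chamber it equals the matrix that averages over the blocks of a partition, and this matrix is an orthogonal projection. By (2), for generic $y,y'$,

$$\Pi(y)-\Pi(y')=Q(y-y'),$$

where $Q$ is an average of such matrices. Thus $Q$ is symmetric with eigenvalues in $[0,1]$.

Put $\rho(y)=y-\Pi(y)$. It follows, first for generic pairs and then for all pairs, that $\rho$ is 1-Lipschitz in Euclidean norm and

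$$\langle\rho(y)-\rho(y'),\,y-y'\rangle\ge0,\qquad \langle\rho(y)-\rho(y'),\,\Pi(y)-\Pi(y')\rangle\ge0. \tag{3}$$

The function $\Psi=\frac12|\rho|^2$ has gradient $\rho$ on each chamber. Since $\Psi$ and $\rho$ are continuous, integration along segments shows that $\nabla\Psi=\rho$ everywhere. By (3), $\Psi$ is convex. Since its gradient is 1-Lipschitz,

$$0\le\Psi\big(y-\rho(y)\big)\le\Psi(y)-|\rho(y)|^2+\tfrac12|\rho(y)|^2=0.$$

Therefore $\Pi$ takes values in the closed convex set $K=\{\Psi=0\}$, which is its set of fixed points. Taking $y'=v\in K$ in (3) gives $\langle y-\Pi(y),v-\Pi(y)\rangle\le0$. So $\Pi$ is the projection onto $K$.

It remains to identify $K$. It contains the constant vectors, and it is a cone because $\Pi$ is positively homogeneous. For $v,v'\in K$, monotonicity gives $\Pi(v\vee v')\ge v\vee v'$ coordinatewise. The two sides have the same sum, so they are equal. Hence $K$ is closed under coordinatewise maxima, and likewise under minima.

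Define $i\preceq j$ to mean that $v_i\le v_j$ for every $v\in K$. This is a preorder and $K\subseteq K_\preceq$. If $i\not\preceq j$, then shifting, rescaling and truncating a vector of $K$ gives $v\in K\cap[0,1]^k$ with $v_i=1$ and $v_j=0$. The minimum of these vectors over $j$ is the indicator of $\{l:i\preceq l\}$, where an empty minimum is the vector of ones.

Taking maxima over $i$ shows that $K$ contains the indicator of every upward closed set. Each vector in $K_\preceq$ is a constant plus a nonnegative combination of such indicators. Thus $K=K_\preceq$. ∎

**Proof of Corollary 1.** By continuity $\Pi$ is odd everywhere, so $K=-K$. The preorder defined above is then symmetric, and $K$ is the space of vectors that are constant on its equivalence classes. ∎

### A Bound for Grid Averages

Let $F\in\mathcal F_s$ depend on the set $S_0$, and let $\bar F_U(x)$ be the Lebesgue average of $F$ over the $U$-cell containing $x$. Then $\bar F_U=\bar F_{U\cap S_0}$, and $|\bar F_U-F|\le N^{-\beta}$ whenever $U\supseteq S_0$.

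**Lemma 1.** *Uniformly in $F\in\mathcal F_s$, $x\in\mathcal X$ and $|U|\le r$,*

$$\mathbb E\big[(\bar Y_U(x)-\bar F_U(x))^2\mathbf 1_{\mathcal E_r}\big]\le\frac{4(1+\sigma^2)N^r}{n},\qquad \mathbb E\big[(\bar Y_\emptyset-F(x))^2\mathbf 1_{\mathcal E_r^c}\big]\le\frac Cn.$$

**Proof.** Let $B$ be the $U$-cell containing $x$. The variables $(Y_i-\bar F_U(x))\mathbf 1\{X_i\in B\}$ are independent with mean zero. Their variance is at most $(1+\sigma^2)N^{-|U|}$, because the oscillation of $F$ is at most one. On $\mathcal E_r$ their sum is divided by at least $nN^{-|U|}/2$, which proves the first bound.

Given the features, the squared error of the grand mean has expectation at most $1+\sigma^2$. The binomial Chernoff bound gives $P(\mathcal E_r^c)\le2^dN^r\exp(-n/(8N^r))\le C/n$. ∎

Both $N^r/n$ and $N^{-2\beta}$ are at most $Cn^{-2\beta/(2\beta+r)}$. Taking $r=d$ proves the upper bound in Theorem 3.

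### Proof of Theorem 2

*(i)* Put $a=a_n$ and $h=a^{1/\beta}$. Choose $S_1,S_2$ of size $s$ with $|S_1\cup S_2|=r$, and define

$$\phi_S(x)=\Big(a-\max_{j\in S}|x_j-x^*_j|^\beta\Big)_+,\qquad F_1=\phi_{S_1},\qquad F_2=a-\phi_{S_2}.$$

Both $F_1$ and $F_2$ belong to $\mathcal F_s$, with $F_1(x^*)=a$ and $F_2(x^*)=0$.

Let $G=\min(F_1,F_2)$, which need not belong to $\mathcal F_s$. The difference $F_1-G=(\phi_{S_1}+\phi_{S_2}-a)_+$ is at most $a$ and vanishes outside a set of volume at most $(2h)^r$. The laws of the training set therefore satisfy

$$\mathrm{KL}(P_{F_1},P_G)\le\frac{na^2(2h)^r}{2\sigma^2}=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Generate the data under $G$ and $F_2$ from the same features, errors and randomization. Since $G\le F_2$, monotonicity gives

$$P_{F_2}\big(\hat F(x^*)\ge a/2\big)\ge P_G\big(\hat F(x^*)\ge a/2\big)\ge P_{F_1}\big(\hat F(x^*)\ge a/2\big)-\tfrac12.$$

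So the probabilities of an error of at least $a/2$ under $F_1$ and $F_2$ sum to at least $1/2$. The statement about ensembles follows from Proposition 1, since averages preserve monotonicity.

*(ii)* On $\mathcal E_r$ the prediction at $x^*$ is a max–min of averages, and otherwise it is the grand mean. Condition L holds in both cases. On $\mathcal E_r$,

$$\min_{S'}\bar Y_{S_0\cup S'}(x^*)\le T(x^*)\le\max_S\bar Y_{S\cup S_0}(x^*).$$

The error is thus at most the largest error of $\bar Y_U(x^*)$ over $U\supseteq S_0$ with $|U|\le r$. There are at most $2^d$ such sets, and Lemma 1 completes the proof. ∎

### Two Lemmas for Theorem 3

Consider one tree that satisfies Condition L everywhere, with $\omega$ fixed. For $f\in\mathbb R^k$, average over the errors only and write

$$\bar T(x;f)=\mathbb E_\epsilon T(x;f+\epsilon),\qquad \bar W_i(x;f)=\mathbb E_\epsilon W_i(x;f+\epsilon).$$

Proposition 1 and Gaussian integration by parts (Stein, 1981) give

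$$\frac{\partial\bar T(x;f)}{\partial f_i}=\bar W_i(x;f)=\sigma^{-2}\,\mathbb E_\epsilon\big[\epsilon_iT(x;f+\epsilon)\big]. \tag{4}$$

Combining this with (1) yields

$$|\bar W_i(x;f)-\bar W_i(x;0)|\le\|f\|_\infty/\sigma. \tag{5}$$

The total influence of observation $i$ is $v_i(f)=\int\bar W_i(x;f)\,dx$, and these influences sum to one. Define

$$\Delta_a=\sup_{\|f\|_\infty\le a}\sum_{i=1}^k|v_i(f)-v_i(0)|.$$

**Lemma 2.** *Let $n\ge3$ and $1\le k\le n$, and let $X_1,\dots,X_k$ be independent and uniform. With $L=\log n$,*

$$\mathbb E\Delta_a\le C_d\Big(L^{-1/2}+\frac a\sigma L^{d+1}\Big),$$

*where $C_d$ depends only on $d$.*

**Proof.** Let $\mu$ be Lebesgue measure and $\mu_k$ the empirical measure of the features. For every $y$ we have $\int W_i(x;y)\,d\mu_k(x)=1/k$. Hence

$$v_i(f)-v_i(0)=\int\big(\bar W_i(x;f)-\bar W_i(x;0)\big)\,d(\mu-\mu_k)(x). \tag{6}$$

Put $t=L^2/k$. We split this integral over

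$$H_i=\Big\{x\in\mathcal X:\prod_{j=1}^d|x_j-X_{ij}|\le t\Big\}$$

and its complement.

*The integral over $H_i$.* For $t\le1$,

$$\mu(H_i)\le2^dt\sum_{l=0}^{d-1}\frac{(\log(1/t))^l}{l!}\le\frac{C_dL^{d+1}}k,$$

and the last bound is trivial for $t>1$. Also $\mathbb E\mu_k(H_i)\le1/k+\mathbb E\mu(H_i)$. By (5), these sets contribute at most $(a/\sigma)\sum_i(\mu+\mu_k)(H_i)$ to $\Delta_a$. This has expectation at most $C_d(a/\sigma)L^{d+1}$.

*The integral over the complement.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), combined with Sauer's lemma. For a class of VC dimension $V$, with probability at least $1-\gamma$, all its sets $B$ satisfy

$$|\mu(B)-\mu_k(B)|\le C_0\big(\sqrt{\mu(B)\ell}+\ell\big),\qquad \ell=\frac{V\log(2k+1)+\log(8/\gamma)}k,$$

where $C_0$ is universal.

Apply this with $\gamma=1/n$ to the intersections of a box with the positivity set of a polynomial of degree at most $2d$. This class has VC dimension bounded in terms of $d$, so $\ell\le C_dL/k$. It contains $R\setminus H_i$ for every box $R$ and every $i$.

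Fix any $y$. Let $R_i$ be the leaf containing $X_i$, and let $\nu_i$ be the number of observations in it. Then

$$\sum_i\Big|\int_{H_i^c}W_i(x;y)\,d(\mu-\mu_k)(x)\Big|=\sum_i\frac{|(\mu-\mu_k)(R_i\setminus H_i)|}{\nu_i}. \tag{7}$$

If $\mu(R_i)\le t$, then $R_i\subseteq H_i$ and the $i$th term vanishes. Otherwise, on the event above, its numerator is at most

$$C_d\big(\sqrt{\mu(R_i)L/k}+L/k\big)\le C_d\,\mu(R_i)L^{-1/2}.$$

Since $\sum_i\mu(R_i)/\nu_i=\sum_i\mu_k(R_i)/\nu_i=1$, the sum (7) is at most $C_dL^{-1/2}$ on that event and at most 2 off it. These bounds hold for all $y$ simultaneously. We may therefore average them over $y=f+\epsilon$ and $y=\epsilon$ in (6), which proves the lemma. ∎

Now let $\chi:\mathcal X\to\{-1,1\}$ be measurable. Write $\chi_i=\chi(X_i)$, and use $\chi$ also for the vector of these values. The weight that crosses between the two signs is

$$q_\chi(f)=\sum_iq_i(f),\qquad q_i(f)=\int\bar W_i(x;f)\,\mathbf 1\{\chi(x)\ne\chi_i\}\,dx.$$

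The next lemma bounds this weight under any small background signal $g$. It is in the spirit of the observation of Crandall and Tartar (1980) that order-preserving maps which conserve the integral are nonexpansive in $L^1$.

**Lemma 3.** *If $g\in\mathbb R^k$, $p>0$ and $\|g\|_\infty+p\le a$, then*

$$2\int_{-p}^pq_\chi(g+u\chi)\,du\ \le\ 2a-\int\chi(x)\big(\bar T(x;a\chi)-\bar T(x;-a\chi)\big)\,dx+6a\Delta_a.$$

**Proof.** Define

$$M(f)=\sum_iv_i(0)\chi_if_i-\int\chi(x)\bar T(x;f)\,dx.$$

By (4) and the identity $\chi_i\chi(x)=1-2\cdot\mathbf 1\{\chi(x)\ne\chi_i\}$,

$$\chi_i\frac{\partial M}{\partial f_i}=v_i(0)-v_i(f)+2q_i(f).$$

Follow the three segments

$$-a\chi\ \longrightarrow\ g-p\chi\ \longrightarrow\ g+p\chi\ \longrightarrow\ a\chi.$$

They lie in $[-a,a]^k$, and along each of them every $\chi_if_i$ increases by an amount between $0$ and $2a$. The terms $v_i(0)-v_i(f)$ therefore contribute at least $-2a\Delta_a$ per segment. The terms $2q_i(f)$ contribute nonnegatively, and we keep them only on the middle segment. This gives

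$$M(a\chi)-M(-a\chi)\ge2\int_{-p}^pq_\chi(g+u\chi)\,du-6a\Delta_a.$$

Since $\sum_iv_i(0)=1$, this is the claim. ∎

### Proof of Theorem 3

Only the lower bound remains. In this proof, let $N\ge2$ be the least integer with $N^{2\beta+d}>4^{d+1}n/\sigma^2$, and set

$$h=\frac1N,\qquad \eta=\frac1{27d^2},\qquad a=\frac{(\eta h)^\beta}2,\qquad p=\frac ad.$$

Then $a$ has order $n^{-\beta/(2\beta+d)}$. The subsamples and randomization are independent of the data, so Lemma 2 applies to every tree. It gives $\mathbb E\Delta_a\le\eta$ for $n\ge n_0(d,\beta,\sigma)$.

Let $\delta^2$ be the supremum in the theorem. We assume $\delta\le\eta a$ and derive a contradiction.

*Step 1: The ensemble resolves stripes.* Divide axis $j$ into $N$ equal intervals, and let $\chi=\chi^{(j)}$ take the values $1$ and $-1$ on them alternately. Define

$$\psi^+(x)=a-\min\big(2a,\operatorname{dist}(x,\{\chi=1\})^\beta\big),$$

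$$\psi^-(x)=-a+\min\big(2a,\operatorname{dist}(x,\{\chi=-1\})^\beta\big).$$

These functions belong to $\mathcal F_1$ and satisfy $\psi^-\le a\chi\le\psi^+$. They differ only within distance $\eta h$ of a jump of $\chi$, so $\int(\psi^+-\psi^-)\le4a\eta$.

For any bounded regression function $F$, let $\theta_F(x)=\mathbb E_F\hat F(x)$. By Proposition 1, $\theta_F$ is monotone in $F$. Thus

$$|\theta_{a\chi}-a\chi|\le|\theta_{\psi^+}-\psi^+|+|\theta_{\psi^-}-\psi^-|+(\psi^+-\psi^-).$$

By Jensen's inequality, the right side integrates to at most $2\delta+4a\eta$. The same argument applies to $-a\chi$, using $-\psi^\pm$. Consequently

$$2a-\int\chi\,(\theta_{a\chi}-\theta_{-a\chi})\le4\delta+8a\eta\le12a\eta. \tag{8}$$

*Step 2: A combined signal makes the leaves narrow.* Let $u_1,\dots,u_d$ be uniform on $[-p,p]$, independent of each other and of everything else. Put

$$G=\sum_{j=1}^du_j\chi^{(j)},\qquad\text{so that}\qquad \|G\|_\infty\le a.$$

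Build the ensemble from the responses $G(X_i)+\epsilon_i$, and choose one of its trees uniformly at random.

For each $j$, apply Lemma 3 to this tree with $g_i=\sum_{l\ne j}u_l\chi^{(l)}(X_i)$, and take expectations. Writing $G$ also for its vector of values on the tree's subsample, (8) gives

$$4p\,\mathbb E\,q_{\chi^{(j)}}(G)\le18a\eta,\qquad\text{that is,}\qquad \mathbb E\,q_{\chi^{(j)}}(G)\le\tfrac92d\eta.$$

In any interval of length at least $2h$, each sign of $\chi^{(j)}$ occupies at least one third of the length. A leaf $R$ whose $j$th side is that long therefore contributes at least $\mu(R)/3$ to

$$\sum_i\int W_i(x;y)\,\mathbf 1\{\chi^{(j)}(x)\ne\chi^{(j)}(X_i)\}\,dx,$$

wherever its observations lie. Summing over $j$, the expected volume of the leaves with some side of length at least $2h$ is at most $3d\cdot\frac92d\eta=\frac12$.

In every other leaf, all weight at $x$ falls on observations within sup-distance $2h$ of $x$. Hence

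$$\mathbb E\int\sum_i\bar W_i(x;G)\,\mathbf 1\{\|X_i-x\|_\infty\le2h\}\,dx\ge\frac12. \tag{9}$$

*Step 3: Narrow leaves force error at $F=0$.* Using the full training set, define

$$\xi(x)=\sum_{i=1}^n\epsilon_i\,\mathbf 1\{\|X_i-x\|_\infty\le2h\},\qquad\text{so that}\qquad \mathbb E\xi(x)^2\le\sigma^2n(4h)^d.$$

Let $\hat F_G$ and $\hat F_0$ be the ensembles built under $G$ and under $0$, with the same features, errors, subsamples and randomization. Apply (4) to each tree, noting that errors outside its subsample contribute zero. By (9),

$$\mathbb E\int\hat F_G(x)\,\xi(x)\,dx\ge\frac{\sigma^2}2.$$

By (1), $|\hat F_G-\hat F_0|\le a$ everywhere. Since $0\in\mathcal F_1$,

$$\Big(\mathbb E\int\hat F_G^2\Big)^{1/2}\le\delta+a\le2a\le h^\beta.$$

The Cauchy–Schwarz inequality now gives $\sigma^2\le4^{d+1}nh^{2\beta+d}$, contrary to the choice of $N$. Therefore $\delta>\eta a$, which proves the theorem. ∎

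### Proof of Theorem 4

When $\mathcal E_s$ fails, the prediction is linear in the responses and Lemma 1 controls its error. We work on $\mathcal E_s$. Put $J=\binom ds$ and $u_*=\min_Su_S$. Then

$$\sum_S\pi_Su_S^2=\frac J{\sum_Su_S^{-2}}\le Ju_*^2. \tag{10}$$

*The error.* Replace each $\bar Y_U$ in the definition of $g$ by $\bar F_U=\bar F_{U\cap S_0}$. The inner sum vanishes unless $V\subseteq S_0$, and the remaining terms sum to $\bar F_{S_0}$ by inclusion–exclusion. Lemma 1 therefore bounds the mean squared errors of both $g$ and $\bar Y_{S_0}$ on $\mathcal E_s$ by $Cn^{-2\beta/(2\beta+s)}$. By (10),

$$\mathbb E_\omega\|T-F\|^2\le2\|g-F\|^2+2J\big(\|\bar Y_{S_0}-g\|^2+1/n\big),$$

and the error bound follows.

*The Lipschitz constant.* Write $\partial_i=\partial/\partial y_i$. We first find $b$ and $\kappa$ with $b\kappa\le C$ such that, at the relevant points $x$,

$$|\partial_iu_S|\le b,\qquad |\bar Y_S(x)-g(x)|\le\kappa u_S. \tag{11}$$

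We have $|\partial_iu_S|\le\|\partial_i(\bar Y_S-g)\|$, and $\partial_i\bar Y_U$ is the indicator of one $U$-cell divided by its count. For the pointwise loss we may thus take $b=C$ and $\kappa=1$. For the integrated loss, $\|\partial_i\bar Y_U\|\le2N^{s/2}/n$ when $|U|\le s$, so we take $b=CN^{s/2}/n$.

To find $\kappa$ in that case, let $\mathcal V$ be the span of the indicators of all $U$-cells with $|U|\le s$. Its dimension is at most $JN^s$, and it contains $\bar Y_S-g$. For an orthonormal basis $(e_l)$ of $\mathcal V$, the function $\sum_le_l(x)^2$ does not depend on the basis. It is therefore unchanged by permuting the grid intervals on any axis, so it is constant and equal to $\dim\mathcal V$. By Cauchy–Schwarz we may take $\kappa=(JN^s)^{1/2}$, and then $b\kappa\le CN^s/n\le C$.

Differentiating $\log\pi_S$ gives $|\partial_i\pi_S|\le4b\pi_S/u_*$. Using $\sum_S\partial_i\pi_S=0$ together with (10) and (11),

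$$\Big|\partial_i\sum_S\pi_S\bar Y_S(x)\Big|\le1+\sum_S|\partial_i\pi_S|\,|\bar Y_S(x)-g(x)|\le1+\frac{4b\kappa}{u_*}\sum_S\pi_Su_S\le1+4\sqrt J\,b\kappa.$$

This bound is uniform in $n$, the features and the responses. ∎
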